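# Chaos in Two-gene Networks with Hysteresis: A Classification by Transition Graph and Wiring Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-gene networks in which each protein drives one binary hysteresis switch, degrades linearly with a fixed rate constant, and is produced at a rate that depends arbitrarily on the two switches. We determine which network structures are chaotic for some choice of parameters. Of the 256 state transition graphs, exactly 32 admit chaos: the strongly connected graphs with five, six or seven edges. Of the 81 sign-definite wiring diagrams, exactly 16 admit chaos: the connected diagrams with at least two negative circuits. For each of these structures, and for any degradation rates, we construct a trapping interval with a piecewise expanding return map that persists under small changes of the parameters. For every other structure and all parameter values, the solutions that never reach both thresholds simultaneously have only $O(n^2)$ switching sequences of length $n$. An explicit example shows that one added self-repression can make the oscillator of Shu and Sanfelice chaotic.

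## 1 Introduction

### 1.1 Structure and chaos in genetic regulatory networks

Since the work of Glass and Kauffman [2], piecewise linear models have been used to infer the behavior of a genetic network from its structure. Structure usually means the signed wiring diagram or the state transition graph. For wiring diagrams, the rules of Thomas relate positive circuits to multistationarity and negative circuits to stable oscillations [3, 4].

Less is known about chaos. Edwards [5] proved that a Glass network with four variables is chaotic, and pointed out the problem of finding conditions on the connection structure that are necessary or sufficient for chaos. Farcot [6] bounded the entropy of a network by that of its transition graph, and Wild and Edwards [7] refined the bound. These works concern switches without hysteresis. In that setting, planarity obstructs deterministic chaos with two genes; see [8] for a hybrid version of this fact.

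### 1.2 Hysteresis as a source of complex behavior

Shu and Sanfelice [1] introduced binary hysteresis into a two-gene negative feedback loop and showed that it creates a limit cycle. In their model, the regions belonging to different switch states overlap in the plane of concentrations. Planarity therefore no longer limits the dynamics.

Hysteresis is known to produce chaos in other settings. Jin'no [9] found it numerically in networks of hysteresis cells, and Bonet and Seara [10] established it near grazing-sliding bifurcations. The closest earlier work concerns two hysteresis switches acting on a piecewise constant planar vector field. Alexander and Seidman [11] treated the case in which all four fields point inward and reduced it to a flow on a torus. Jeffrey, Kafanas and Simpson [12, Section 3.4] found an open set of examples, with one field not pointing inward, whose dynamics reduce to a chaotic skew tent map. In our terminology, these cases have transition graphs with eight and seven edges, respectively. Thus the possibility of chaos with two switches is known. To our knowledge, the structures that allow it have not been determined.

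### 1.3 Contributions and organization of the paper

We keep the switches and the degradation law of [1], allow any regulatory logic, and ask: *which two-gene networks can be chaotic?* With chaos defined as in Section 2.3, there are two answers.

1. *A transition graph admits chaos for some parameters if and only if it is strongly connected and has five, six or seven edges* (Theorem 3.6).
2. *A sign-definite wiring diagram admits chaos for some parameters if and only if it is connected and has at least two negative circuits* (Theorem 3.7).

The exclusion results hold for all rates and hysteresis widths, and concern solutions that never reach both thresholds at once. They do not follow from an entropy bound for the graph, since several excluded graphs have positive entropy themselves. Four of the chaotic graphs have no directed cycle through all four modes, and their expansion cannot be obtained from piecewise constant fields.

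Section 2 introduces the model. Section 3 contains the classification, and Section 4 gives a numerical example. Lemma 3.3 and the propositions of Section 3 are proved in the appendix.

## 2 A Hybrid Model for General Two-Gene Networks with Hysteresis

### 2.1 The model and its solutions

The state consists of concentrations $x\in\mathbb R^2_{\ge0}$ and a *mode* $q=q_1q_2\in\{00,10,11,01\}$. A *network* is the hybrid system, in the sense of [13], with flow

$$\dot x_i=k_i(q)-\gamma_ix_i,\qquad i=1,2, \tag{1}$$

where $k_i(q)\ge0$ and $\gamma_i>0$. Switch $i$ has threshold $\theta_i$ and half-width $h_i\in(0,\theta_i)$. Flow requires $x_i\le\theta_i+h_i$ if $q_i=0$, and $x_i\ge\theta_i-h_i$ if $q_i=1$. At equality, $q_i$ may jump to $1-q_i$. The network of [1] has $k_1(q)$ proportional to $1-q_2$ and $k_2(q)$ proportional to $q_1$.

Define

$$y_i=\frac12+(1-2q_i)\frac{x_i-\theta_i}{2h_i},\qquad v_i(q)=\frac{\gamma_i}2+(1-2q_i)\frac{k_i(q)-\gamma_i\theta_i}{2h_i}. \tag{2}$$

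The system becomes

$$\begin{cases}\dot y_i=v_i(q)-\gamma_iy_i & \text{if } y_1\le1,\ y_2\le 1,\\ (y_i,q_i)^+=(0,1-q_i)&\text{if } y_i=1.\end{cases} \tag{3}$$

We also use (3) with $\gamma=0$ as a limiting case. Multiplying $(v,\gamma)$ by a positive constant only rescales time.

At the *corner* $y=(1,1)$, the jump is not unique. As in [6, 7], we leave such solutions out, so that nonuniqueness is not counted as chaos.

**Definition 2.1 (regular solution).** A maximal solution is *regular* if it starts with $y_1,y_2<1$ and never reaches the corner.

Two operations relabel the modes of (3). One exchanges the genes. The other *reflects* gene $i$, replacing $(x_i,q_i,k_i)$ by $(2\theta_i-x_i,\,1-q_i,\,2\gamma_i\theta_i-k_i)$. They generate all symmetries of the square of modes. Reflections need not preserve $x\ge0$ or $k\ge0$, so we prove all upper bounds without these two constraints.

### 2.2 Transition graph and wiring diagram

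The *transition graph* has the four modes as vertices. It has an edge from $q$ to the mode obtained by flipping $q_i$ exactly when $v_i(q)>\gamma_i$. This is the condition for $y_i$ to reach 1 from below under the flow of mode $q$, and the arrival is then transversal. Regular solutions therefore jump along edges. There are $2^8=256$ transition graphs.

The *wiring diagram* has the two genes as vertices. The arrow from $j$ to $i$ carries the sign $+$ (respectively $-$) if changing $q_j$ from 0 to 1 increases (respectively decreases) $k_i$ for some value of the other switch. An arrow without a sign is absent. A diagram is *sign-definite* if no arrow carries both signs. There are $3^4=81$ such diagrams.

A diagram is *connected* if it has an arrow between the two genes. It has at most three *circuits*: the two self-loops and the mutual loop. A circuit is *negative* if its arrows carry signs whose product is negative. A reflection reverses the signs of both arrows between the genes and preserves those of the self-loops, so it preserves negative circuits.

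### 2.3 Tame and chaotic networks

Let $N(n)$ be the number of sequences $(q^0,\dots,q^n)$ of successive modes that occur along regular solutions.

**Definition 2.2 (tame network).** A network is *tame* if $N(n)=O(n^2)$.

Let $e$ be an edge that flips $q_i$. Just after a jump along $e$, a regular solution lies on the half-line $\Sigma_e=\{y_i=0,\ y_j<1\}$ in the terminal mode of $e$, where $j\ne i$. We use $s=y_j$ as its coordinate.

Suppose that the edge $e'$ follows $e$ and flips $q_{i'}$. Start from $s\le1$ and flow until $y_{i'}=1$, ignoring the other threshold. Let $g_{ee'}(s)$ be the value of the other coordinate at that time. This function is monotone in $s$, and smooth in $(s,v,\gamma)$ by transversality. Each coordinate is monotone in time within a mode. Hence the solution from $s<1$ takes $e'$ without meeting the corner if and only if $g_{ee'}(s)<1$.

For a path $(e_0,\dots,e_\ell)$, put $s_0=s$ and $s_r=g_{e_{r-1}e_r}(s_{r-1})$. The path is *admissible* for $s$ if all $s_r<1$, and *weakly admissible* if all $s_r\le1$. By monotonicity, each condition defines an interval of values of $s$. If no $v_i(q)$ vanishes, the maps $g_{ee'}$ are strictly monotone, so almost every initial condition gives a regular solution.

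**Definition 2.3 (chaotic network).** Let $I\subset\Sigma_e$ be a compact interval of positive length, and let $m\ge1$. For $s\in I$, let $P(s)$ be the state just after the $m$-th jump along $e$. We call $I$ an *expanding trap* if removing finitely many points splits it into intervals on each of which

- the solutions follow one admissible path up to that jump, and
- $P$ extends smoothly to the closure, with values in $\operatorname{int}I$ and with $|P'|>1$.

A network is *chaotic* if it has an expanding trap.

**Lemma 2.4.** *An expanding trap is entered from a nonempty open set of initial conditions. All but countably many of its points give regular solutions, and there is $\Lambda>1$ such that $|(P^n)'|\ge\Lambda^n$ at these points. The map $P$ has an absolutely continuous invariant probability measure. Moreover, $N(Ln)\ge\Lambda^n$ for some $L$ and all $n$, so a chaotic network is not tame.*

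**Proof.** The first claim follows from transversality at the jump along $e$. There are finitely many branches, so $\Lambda=\inf|P'|>1$, and the removed points have countably many iterated preimages. The measure is given by the theorem of Lasota and Yorke [14]: every piecewise $C^2$ self-map of a compact interval with $\inf|P'|>1$ has an absolutely continuous invariant probability measure.

Let $L$ bound the number of jumps in one application of $P$. The points of $I$ that share an admissible path of $Ln$ jumps form an interval, of length at most $\Lambda^{-n}|I|$. At least $\Lambda^n$ such intervals are needed to cover the regular points. ∎

## 3 Dynamical Properties of General Two-Gene Networks

### 3.1 Tame networks

We call a transition graph *intermediate* if it is strongly connected and has five, six or seven edges.

**Proposition 3.1.** *A network whose transition graph is not intermediate is tame.*

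The next result concerns networks that have an intermediate graph but preserve a partial order.

**Proposition 3.2.** *A network is tame if*

$$\begin{aligned}k_1(10)\le k_1(11)&<\gamma_1(\theta_1-h_1),&\qquad \gamma_1(\theta_1+h_1)&<k_1(00)\le k_1(01),\\ k_2(00)\le k_2(01)&<\gamma_2(\theta_2-h_2),& \gamma_2(\theta_2+h_2)&<k_2(10)\le k_2(11).\end{aligned} \tag{4}$$

### 3.2 Expanding traps and their robustness

We say that $(v,\gamma)$, with $\gamma_1,\gamma_2\ge0$, satisfies **(E)** if there are an edge $e$, a compact interval $I\subset\Sigma_e$ of positive length, and integers $m,L\ge1$ with the following properties.

- **(E1)** $v_i(q)\ne\gamma_i$ for all $i$ and $q$, and every mode has an outgoing edge.
- **(E2)** Every path $(e,e_1,\dots,e_L)$ that is weakly admissible for some $s\in I$ returns to $e$ at least $m$ times.
- **(E3)** If $(e,e_1,\dots,e_\ell)$ is weakly admissible for $s\in I$ and ends at its $m$-th return to $e$, then $s_\ell\in\operatorname{int}I$ and $|ds_\ell/ds|>1$.

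**Lemma 3.3.** *If (E) holds, then $I$ is an expanding trap of (3). Condition (E) and the transition graph persist, with the same $I$, under small changes of $(v,\gamma)$ that keep $\gamma_1,\gamma_2\ge0$.*

Two constructions suffice for the classification.

**Proposition 3.4.** *Let $\gamma=0$, and let $v(00),v(10),v(11),v(01)$ be positive multiples of $(1,a),(b,1),(1,c),(d,1)$, respectively. Put $\delta=1+ab$. Then (E) holds if*

$$a<0,\quad b>1,\quad\delta>0,\quad c\delta<1,\quad\max\{d,\,d(1-c\delta)\}<1,\quad|abcd|>1. \tag{5}$$

**Proposition 3.5.** *For any $\gamma_1,\gamma_2>0$, there is $v$ such that (E) holds and the transition graph is the two-way path $00\leftrightarrow10\leftrightarrow11\leftrightarrow01$.*

Degradation is essential in Proposition 3.5. If $\gamma=0$, the slope of a return map is, up to sign, the product of the factors $v_i(q')/v_i(q)$ over the jumps $q\to q'$, where $i$ is the switch that jumps. On a two-way path these factors cancel, so no expanding trap exists.

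### 3.3 Classification of transition graphs

**Theorem 3.6.** *Exactly 32 of the 256 transition graphs are intermediate. Let $G$ be a transition graph.*

1. *If $G$ is not intermediate, every network with graph $G$ is tame.*
2. *If $G$ is intermediate, fix any $\gamma_i,\theta_i>0$. For all sufficiently small $h_1,h_2>0$, there is a nonempty open set of rates $k\in\mathbb R^8_{>0}$, depending on $h_1,h_2$, for which the network has graph $G$ and is chaotic.*

**Proof.** Each of the two directed 4-cycles lies in $2^4-2=14$ intermediate graphs, and only the eight-edge graph contains both cycles. In a strongly connected graph without a directed 4-cycle, every edge lies on a 2-cycle. Such a graph is one of the four two-way paths. This gives $28+4=32$ graphs. Part 1 is Proposition 3.1.

Suppose that $G$ is intermediate and contains a 4-cycle. Along this cycle, some mode with one outgoing edge is followed by a mode with two. By symmetry, we may take the cycle to be $00\to10\to11\to01\to00$ and these two modes to be $00$ and $10$. Set

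$$a=-\tfrac25,\qquad b=2,\qquad c=\pm4,\qquad d=\pm\tfrac12,$$

with $c>0$ exactly when $11\to10$ is an edge, and $d>0$ exactly when $01\to11$ is an edge. The resulting field $v^0$ has graph $G$. Since $\delta=1/5$, $|c\delta|=4/5$ and $|abcd|=8/5$, condition (5) holds. By Lemma 3.3, $(v^0,\gamma/M)$ satisfies (E) for large $M$, and hence so does $(Mv^0,\gamma)$. If $G$ is a two-way path, we use Proposition 3.5 and symmetry instead.

In both cases, we have $v$ such that $(v,\gamma)$ has graph $G$ and satisfies (E). Solving (2) gives

$$k_i(q)=\gamma_i\theta_i+(1-2q_i)\,h_i\,\bigl(2v_i(q)-\gamma_i\bigr).$$

For small $h_1,h_2$, these rates are positive and the trap lies in the open positive quadrant. Openness follows from Lemma 3.3. ∎

### 3.4 Classification of wiring diagrams

**Theorem 3.7.**

1. *A network is tame if its wiring diagram, sign-definite or not, is disconnected or has at most one negative circuit.*
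2. *Exactly 16 sign-definite diagrams are connected and have at least two negative circuits. For each of them and any $\gamma_i,\theta_i>0$, there are positive rates $k_i(q)$, affine in $q$ and with that diagram, such that the network is chaotic for every sufficiently small $h_1=h_2>0$. Each of these networks remains chaotic under small changes of all its parameters.*

**Proof.** For part 1, Proposition 3.1 allows us to assume that the transition graph is strongly connected. If the diagram is disconnected, then $k_i$ depends only on $q_i$. Each switch can jump in both directions, so the graph has eight edges and the network is tame.

Suppose next that there is at most one negative circuit. A two-way edge that flips $q_i$ forces a negative self-loop at gene $i$. If neither self-loop is negative, the graph therefore has at most four edges, and the network is tame. We may thus assume that the self-loop of gene 1 is the only negative circuit. In particular, $k_2$ is nondecreasing in $q_2$.

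Some edge turns $q_2$ on. After reflecting gene 1 if necessary, $10\to11$ is such an edge. Then $k_2(11)\ge k_2(10)>\gamma_2(\theta_2+h_2)$, so $11\to10$ is absent and $01\to00$ must be present. This gives the second line of (4). It also shows that $00\to01$ is absent and that the arrow from gene 1 to gene 2 is positive.

The mutual loop is not negative, so $k_1$ is nondecreasing in $q_2$. Strong connectivity forces the edges $00\to10$ and $11\to01$. This gives the first line of (4), and Proposition 3.2 applies.

For part 2, eight connected sign-definite diagrams have two negative self-loops. Eight more have exactly one negative self-loop and a negative mutual loop. Up to symmetry, each of the 16 contains the diagram of one of the following functions $V=(V_1,V_2)$.

| $V_1(q)$ | $V_2(q)$ | $(a,b,c,d)$ | $\delta$ | $abcd$ |
|---|---|---|---|---|
| $1-4q_1-4q_2$ | $-\frac12+\frac52q_1$ | $(-\frac12,\frac32,-\frac27,-6)$ | $\frac14$ | $-\frac97$ |
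| $5-6q_1$ | $-2+\frac52q_1-\frac92q_2$ | $(-\frac25,2,4,\frac{10}{13})$ | $\frac15$ | $-\frac{32}{13}$ |

The last three columns refer to the field $v^0_i(q)=(1-2q_i)V_i(q)$. Both rows satisfy (5). Since the inequalities are strict, we can add the remaining arrows, with their prescribed signs, as small linear terms in $V$. After undoing the symmetry, we have an affine $V$ with the required diagram for which $(v^0,0)$ satisfies (E).

Set $k_i(q)=\gamma_i\theta_i+\kappa V_i(q)$, with $\kappa>0$ small enough that all rates are positive. For $h_1=h_2=h$, formula (2) gives

$$\frac{2h}{\kappa}\,(v,\gamma)\longrightarrow(v^0,0)\qquad\text{as }h\to0.$$

For small $h$, Lemma 3.3 provides an expanding trap, which lies in the open positive quadrant. The trap persists because $(v,\gamma)$ depends continuously on $(k,\gamma,\theta,h_1,h_2)$. ∎

## 4 A numerical example

Consider

$$\dot x_1=(1-q_1)(1-q_2)-x_1,\qquad\dot x_2=q_1-x_2, \tag{6}$$

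with $\theta_1=0.7$, $\theta_2=0.2$ and $h_1=h_2=0.001$. Without the factor $1-q_1$, this is the network of [1] in its limit cycle regime. We show that with this factor *every* regular solution enters an expanding trap.

The transition graph is the cycle $00\to10\to11\to01\to00$ together with $10\to00$. Every regular solution therefore makes infinitely many *pulses*, during which $q_1=1$ and $x_1$ falls from $0.701$ to $0.699$. A pulse starts with $q_2=0$ and multiplies $1-x_2$ by $\mu=699/701$. Let $u$ be the value of $x_2$ at its end. Then $u\le1-0.799\mu<0.204$.

If $u<0.201$, switch 2 has stayed off. The ratio $x_2/(1-x_1)$ is constant in mode $00$, so the next pulse ends at

$$F_0(u)=0.301-\rho\,(0.301-u),\qquad\rho=\frac{699\cdot299}{701\cdot301}.$$

If $u>0.201$, the pulse ends with the jump $11\to01$. The solution then enters mode $00$ at $x=(0.139101/u,\ 0.199)$, and the next pulse ends at

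$$F_1(u)=1-\mu+\frac{0.059501\,\mu\,u}{u-0.139101}.$$

Iterates of $F_0$ tend to $0.301$. Hence every regular solution reaches the interval $I=\{0.2\le u\le0.204\}$ of the section $\Sigma_{11\to01}$.

Both $F_1$ and $|F_1'|$ are decreasing on $I$, and evaluation at the endpoints gives

$$0.189<F_1<0.198,\qquad|F_1'|>1.9.$$

The first return map is $P=F_0^n\circ F_1$, where $n$ is bounded and piecewise constant. Its values lie in $[0.201,F_0(0.201)]\subset[0.201,0.202)$. Consequently,

$$|P'(u)|=|F_1'(u)|\,\frac{0.301-P(u)}{0.301-F_1(u)}>1.9\cdot\frac{0.099}{0.112}>1.6 .$$

Thus $I$ is an expanding trap. In particular, every regular periodic solution of (6) is unstable.

## 5 Conclusion

For two genes with one hysteresis switch each and linear degradation, both the transition graph and the sign-definite wiring diagram decide whether chaos is possible. A given structure either forces at most quadratically many regular switching sequences for all parameters, or supports an expanding trap for suitable parameters. One negative circuit suffices for the oscillations found in [1], whereas chaos requires two negative circuits in a connected diagram. We have not described the whole chaotic parameter region of each structure, and networks with several thresholds per protein are not covered.

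## References

[1] Q. Shu and R. G. Sanfelice, Dynamical properties of a two-gene network with hysteresis, arXiv:1402.0130.

[2] L. Glass and S. A. Kauffman, The logical analysis of continuous, non-linear biochemical control networks, *J. Theor. Biol.* 39 (1973).

[3] R. Thomas and R. D'Ari, *Biological Feedback*, CRC Press, 1990.

[4] E. H. Snoussi, Necessary conditions for multistationarity and stable periodicity, *J. Biol. Syst.* 6 (1998).

[5] R. Edwards, Chaos in a continuous-time Boolean network, arXiv:1905.03407.

[6] E. Farcot, Geometric properties of a class of piecewise affine biological network models, *J. Math. Biol.* 52 (2006).

[7] B. W. Wild and R. Edwards, Entropy bounds for Glass networks, arXiv:2406.04435.

[8] A. Wurm and H. Sun, On hybrid gene regulatory networks, arXiv:2404.16197.

[9] K. Jin'no, Chaos and related bifurcation phenomena from a simple hysteresis network, *IEICE Trans. Fundamentals* E79-A (1996), 402–414.

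[10] C. Bonet Revés and T. M-Seara, Two regularizations of the grazing-sliding bifurcation giving non equivalent dynamics, arXiv:2111.09069.

[11] J. C. Alexander and T. I. Seidman, Sliding modes in intersecting switching surfaces, II: Hysteresis, *Houston J. Math.* 25 (1999).

[12] M. R. Jeffrey, G. Kafanas and D. J. W. Simpson, Jitter in dynamical systems with intersecting discontinuity surfaces, arXiv:1610.03976.

[13] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems*, Princeton University Press, 2012.

[14] A. Lasota and J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, *Trans. Amer. Math. Soc.* 186 (1973).

[15] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[16] J.-M. Gambaudo, P. Glendinning and C. Tresser, The gluing bifurcation I: Symbolic dynamics of the closed curves, *Nonlinearity* 1 (1988).

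## Appendix A

### A.1 Two auxiliary facts

**Counting.** We use the counting argument familiar from interval exchanges. Let $X$ be a finite disjoint union of open intervals, and let $Z\subset X$ be finite. Let $f$ be a continuous injection into $X$, defined on a union of components of $X\setminus Z$. Then orbit segments of length $n$ in $X\setminus Z$ visit only $O(n)$ different sequences of components.

Indeed, by injectivity, at most $n|Z|$ points are sent into $Z$ by one of $f^0,\dots,f^{n-1}$. The sequence is constant on each interval that remains after these points are removed.

**Excursions.** Let $\gamma_1,\gamma_2>0$. Suppose that mode $q$ has two outgoing edges, and that the edge $q\to q'$ flipping $q_i$ has a reverse edge. Let $j\ne i$, and put

$$\phi=v_j(q)/\gamma_j>1,\qquad\psi=v_j(q')/\gamma_j,\qquad\lambda=e^{-\gamma_jT}\in(0,1),$$

where $T$ is the time that $y_i$ takes to go from 0 to 1 in mode $q'$. The *remaining time* $\tau$ of switch $j$ in mode $q$ is the time that $y_j$ needs to reach 1, so $e^{\gamma_j\tau}=(\phi-y_j)/(\phi-1)$.

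The excursion $q\to q'\to q$ replaces $y_j$ by $\psi+\lambda(y_j-\psi)$. It therefore replaces $\tau$ by $H(\tau)$, where

$$e^{\gamma_jH(\tau)}=\lambda e^{\gamma_j\tau}+(1-\lambda)\frac{\phi-\psi}{\phi-1},\qquad H'(\tau)=\lambda e^{\gamma_j(\tau-H(\tau))}. \tag{7}$$

For $\tau>0$, the excursion is completed before $y_j$ reaches 1 exactly when the right side of the first equation exceeds 1. This defines an open half-line of values of $\tau$. There is a constant $\eta\ge0$ such that, on this half-line,

$$\eta<H(\tau)<\eta+\tau. \tag{8}$$

If $\psi\le1$, take $\eta=H(0)$ and note that $0<H'<1$. If $\psi>1$, take $\eta=0$ and note that $e^{\gamma_jH}<\lambda e^{\gamma_j\tau}+1-\lambda<e^{\gamma_j\tau}$.

### A.2 Proof of Proposition 3.1

A strongly connected graph that is not intermediate is a 4-cycle or has eight edges. For a 4-cycle, $N(n)\le4$. If every strongly connected component has at most two modes, the graph itself has only $O(n)$ paths of length $n$. Two cases remain.

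*Case 1: the graph has eight edges.* This is the setting of [11], with degradation added. Both coordinates increase in every mode. There are $O(n)$ possibilities for the initial part of a sequence, up to the moment when both switches have jumped. From then on, the state after each jump lies in

$$X=\bigsqcup_e\{s\in\Sigma_e:0<s<1\}.$$

At most four points of $X$ flow directly into a corner. Call this set $Z$. The map to the next jump is continuous on $X\setminus Z$.

It is also injective. Its value determines the edge just taken, and hence the previous mode and the exit point. The backward orbit of that point meets the union of the sides $y_1=0$ and $y_2=0$ of the unit square only once. The counting argument gives $O(n)$ continuations, so $N(n)=O(n^2)$.

*Case 2: a strongly connected component has three modes.* By symmetry, it is $00\leftrightarrow10\leftrightarrow11$. The remaining mode can occur only at an end of a sequence. Apart from a bounded number of symbols at its ends, a sequence therefore consists of excursions from mode $10$.

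In mode $10$, let $\tau_i$ be the remaining time of switch $i$, and let $T_i$ be its value at $y_i=0$. The difference $w=\tau_2-\tau_1$ is constant during flow in this mode, and nonzero on regular solutions. The next excursion goes to $00$ if $w>0$ and to $11$ if $w<0$. If it is completed, it replaces $w$ by

$$f(w)=\begin{cases}H(w)-T_1,&w>0,\\ T_2-\widetilde H(-w),&w<0,\end{cases}$$

where $H$ and $\widetilde H$ have the form (7). Each branch is continuous, strictly increasing, and defined on an open half-line. By (8), there are constants $\alpha,\beta$ such that

$$\alpha<f(w)<\alpha+w\quad(w>0),\qquad\beta+w<f(w)<\beta\quad(w<0). \tag{9}$$

If $\alpha\ge0$ or $\beta\le0$, the sign changes at most once along an orbit, which gives $O(n)$ sequences.

Otherwise, let $X=(\alpha,\beta)$. By (9), $f$ sends the positive points of its domain in $X$ into $(\alpha,\alpha+\beta)$, and the negative ones into $(\alpha+\beta,\beta)$. Thus it maps its domain in $X$ injectively into $X$. Again by (9), an orbit lies in $X$ immediately after its first change of sign. There are $O(n)$ choices for the initial run of equal signs, and $O(n)$ continuations by the counting argument. Hence $N(n)=O(n^2)$. ∎

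### A.3 Proof of Proposition 3.2

We use a comparison argument of the kind standard for monotone systems [15]. By (4), $\dot y_1>0$ in every mode, and switch 1 jumps infinitely often. Call the interval between two consecutive jumps of switch 1 a *phase*. Switch 2 can turn on only while $q_1=1$ and turn off only while $q_1=0$, so it jumps at most once per phase.

Within a phase, take $y_1\in[0,1]$ as the independent variable:

$$\frac{dx_2}{dy_1}=R_{q_2}(y_1,x_2):=\frac{k_2(q)-\gamma_2x_2}{v_1(q)-\gamma_1y_1}.$$

Each $R_{q_2}$ is decreasing in $x_2$. Moreover, $R_1\ge R_0$ on the band $|x_2-\theta_2|\le h_2$. To see this, note that the numerator is nondecreasing in $q_2$. If $q_1=1$, it is positive on the band and the denominator is nonincreasing in $q_2$. If $q_1=0$, it is negative on the band and the denominator is nondecreasing in $q_2$.

Order the pairs $(x_2,q_2)$ componentwise. Consider two regular solutions that begin phases with the same $q_1$ and with $(x_2,q_2)\preceq(x_2',q_2')$. This order persists throughout the phase, for the following reasons.

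- While $q_2=q_2'$, both solve the same scalar equation.
- While $q_2=0$ and $q_2'=1$, the inequality $x_2>x_2'$ would put both values in the band. The derivative of $x_2-x_2'$ would then be at most $R_0(y_1,x_2)-R_0(y_1,x_2')<0$. So this inequality cannot arise.
- When $q_2$ turns on, $x_2'\ge x_2=\theta_2+h_2$. Hence $q_2'$ is already on, or turns on at the same value of $y_1$. The case in which $q_2'$ turns off is symmetric.

Now fix a regular solution, and let $z_0,z_1,\dots$ be the values of $(x_2,q_2)$ at the ends of its phases with $q_1=1$. If $z_r$ and $z_{r+1}$ have the same $q_2$, they are comparable. If $q_2$ changes from 0 to 1 between them, it turned on during the phase ending at $z_{r+1}$. By (4), $x_2\ge\theta_2+h_2$ for the rest of that phase, so $z_r\preceq z_{r+1}$.

The value of $q_2$ cannot drop twice in succession. Hence at least one of the pairs $(z_0,z_1)$ and $(z_1,z_2)$ is comparable. Comparing the solution with its own shift shows that $(z_r)_{r\ge1}$ is monotone. So is the sequence of states at the ends of the subsequent phases with $q_1=0$.

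In each of these two sequences, $q_2$ changes at most once. The values of $q_2$ at the ends of phases determine the mode sequence. Its first $n$ jumps are therefore specified by a bounded amount of initial data and two indices of size at most $n$. Hence $N(n)=O(n^2)$. ∎

### A.4 Proof of Lemma 3.3

Condition (E1) is open and fixes the graph. Suppose that (E2) or (E3) fails along a sequence of parameters converging to $(v,\gamma)$. If (E2) holds, the paths in (E3) have at most $L$ steps. In either case, the failure therefore occurs on a path of at most $L$ steps. Passing to a subsequence, we may assume that this path is fixed and that the initial points converge in $I$. By continuity of the maps $g_{ee'}$, the path is weakly admissible in the limit and violates the same condition there. This contradiction proves persistence.

Next, every weakly admissible path can be extended by one step. If $s_r<1$, take an outgoing edge whose threshold is reached first. If $s_r=1$ and the coordinate equal to 1 has an outgoing edge, take it at time zero, which gives $s_{r+1}=0$. Otherwise that coordinate decreases, by (E1), and the other edge can be taken.

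Suppose that the solution from $s\in I$ meets the corner no later than its $m$-th return. By (E2), it extends to a path as in (E3), with $s_r=1$ for some $r$. By (E3) and the chain rule, $ds_r/ds\ne0$ on the subinterval of $I$ where this path is weakly admissible. So $s_r=1$ holds at no more than one point of that subinterval. There are finitely many paths, and hence finitely many such points.

The rest of $I$ is a finite union of intervals of admissibility. Their closures consist of weakly admissible points, so (E3) gives the properties required in Definition 2.3. ∎

### A.5 Proof of Proposition 3.4

Condition (E1) holds because $abcd\ne0$. Let $e$ be the edge $01\to00$, and let $m=1$. By (5), the interval

$$J=\{d(1-cr):0\le r\le\delta\}$$

lies in $(-\infty,1)$. Choose a compact interval $I\subset(-\infty,1)$ with $J\subset\operatorname{int}I$, and follow a weakly admissible path from $y=(s,0)$ with $s\in I$.

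The only edge out of $00$ leads to $10$, which is entered with $y_2=a(1-s)<0$. Whenever mode $10$ is entered at $(0,\sigma)$, put $u=b(1-\sigma)$. There are two continuations.

- The edge to $11$ is taken with $y_1=u$. It is weakly admissible if and only if $u\le1$.
- The edge to $00$ is taken with $y_2=\sigma+1/b$. It is weakly admissible if and only if $u\ge1$. The path then returns to $10$ with $y_2=\sigma+1/b+a$, so $u$ decreases by $\delta$.

Initially, $u=b\,(1-a(1-s))>1$. Thus, after a number $n$ of excursions that is bounded on $I$, the path enters $11$ at $(1-r,0)$, where

$$r=1-b\,\bigl(1-a(1-s)\bigr)+n\delta\in[0,\delta].$$

Since $cr<1$, the only weakly admissible continuation is to $01$, entered at $(0,cr)$. Since $d(1-cr)<1$, the only continuation from there is along $e$. The return point is $d(1-cr)\in J$, and its derivative with respect to $s$ is $abcd$. This proves (E2) and (E3). ∎

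### A.6 Proof of Proposition 3.5

We first make both continuations of an orbit through the corner return to that corner. We then split these two loops, as in a gluing bifurcation [16].

Rescale time so that $\gamma_1=1$, and write $\xi=1-y_1$. Choose $v_1(10)=2$ and $v_1(11)=4$, so that

$$\dot\xi=-(\xi+1)\ \text{ in mode }10,\qquad\dot\xi=-(\xi+3)\ \text{ in mode }11.$$

Let $\varepsilon>0$ be small. Choose $v_2(10),v_2(11)>\gamma_2$ so that $y_2$ goes from 0 to 1 in time $\varepsilon$ in mode $10$, and in time

$$t_*=\ln\frac{2(1+e^{-\varepsilon})}{2+e^{\varepsilon}}>0$$

in mode $11$.

Let $H_0$ and $H_1$ be the maps (7) of the excursions $10\to00\to10$ and $11\to01\to11$, with parameters $(\lambda_0,\psi_0)$ and $(\lambda_1,\psi_1)$. Choose $v_1(00),v_1(01)>1$ so that $\lambda_0=14/15$ and $\lambda_1=4/5$. Then choose $\psi_0,\psi_1$, that is, $v_2(00)$ and $v_2(01)$, so that

$$H_0(0)=\varepsilon,\qquad H_1(t_*)=\ln\frac4{2+e^\varepsilon}. \tag{10}$$

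Since $H_0(0)>0$ and $H_1(t_*)>t_*$, formula (7) gives $\psi_0,\psi_1<1$. The graph is therefore the required two-way path, and (E1) holds.

Let $e$ be the edge $11\to10$. On $\Sigma_e$, use the affine coordinate $w=(1+\xi)e^{-\varepsilon}-1$. The point $w=0$ flows into the corner. Near it, there are two return paths.

*The case $w\le0$.* Switch 1 jumps first, when switch 2 has remaining time $-\ln(1+w)$. The path visits $00$ and returns to $10$ with $\xi=1$. It stays there for time $H_0(-\ln(1+w))$, spends time $t_*$ in mode $11$, and returns along $e$. The return map satisfies

$$1+P_-(w)=e^{-\varepsilon}\Bigl[2e^{-t_*}\bigl(1+e^{-H_0(-\ln(1+w))}\bigr)-2\Bigr].$$

*The case $w\ge0$.* Switch 2 jumps first, and the path enters $11$ with $\xi=w$. Switch 1 jumps after time $\ln(1+w/3)<t_*$. The path visits $01$ and returns to $11$ with $\xi=1$. It stays there for time $H_1(t_*-\ln(1+w/3))$ and returns along $e$. Here

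$$1+P_+(w)=e^{-\varepsilon}\Bigl[4e^{-H_1(t_*-\ln(1+w/3))}-2\Bigr].$$

By (10), $P_-(0)=P_+(0)=0$. On both paths, after the excursion, $\xi$ decreases from 1 to a value near $e^\varepsilon-1>0$, so switch 1 makes no further jump. These are thus the only weakly admissible return paths near $w=0$, and both occur at $w=0$.

As $\varepsilon\to0$, both $t_*$ and $H_1(t_*)$ tend to $\ln(4/3)$. By (7),

$$P_-'(0)=2e^{-2\varepsilon-t_*}H_0'(0)\to\tfrac32\lambda_0=\tfrac75,\qquad P_+'(0)=\tfrac43e^{-\varepsilon-H_1(t_*)}H_1'(t_*)\to\lambda_1=\tfrac45 .$$

Fix $\varepsilon$ so small that

$$\tfrac43<P_-'<\tfrac32,\qquad\tfrac34<P_+'<\tfrac56 \tag{11}$$

at $w=0$. These bounds, and the description of the two paths, remain valid for $(w,\psi_0,\psi_1)$ in a fixed neighborhood of their present values.

The value $P_-(0)$ is a continuous, strictly monotone function of $\psi_0$ and does not depend on $\psi_1$. The same holds for $P_+(0)$ with the roles reversed. For every small $\nu>0$, we can therefore adjust $\psi_0,\psi_1$ within this neighborhood so that $P_-(0)=\nu$ and $P_+(0)=-\nu$.

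Take $\nu$ small enough that $I=[-\frac65\nu,\frac65\nu]$ also lies in the neighborhood. By (11),

$$P_-\bigl([-\tfrac65\nu,0]\bigr)\subset(-\tfrac45\nu,\nu],\qquad P_+\bigl([0,\tfrac65\nu]\bigr)\subset[-\nu,0).$$

Both branches map into $\operatorname{int}I$, and $P_+$ is never applied twice in succession. Every second return therefore has slope greater than $\frac43\cdot\frac34=1$. Thus (E) holds with $m=2$ and $L=8$. ∎
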